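# Two Visits per City Suffice for the Uniform Travelling Car Renter Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Travelling Car Renter Problem (CaRS), a traveller tours $n$ cities in rented cars, paying for each trip according to the metric of the current car and paying a return fee for each rental. Pedrosa, Quesquén and Schouery showed that, for a uniform fee, the problem is inapproximable if each city must be visited exactly once, but has an $O(\log n)$-approximation if cities may be revisited freely. We ask how many visits are really needed, and show that two suffice. More generally, for a uniform fee and any visit limits, we find in polynomial time a route that exceeds each limit by at most one and costs at most $3\ln\min\{n,\rho\}+7$ times the best route within the limits. Here $\rho$ is the largest ratio between the prices of two cars for the same trip. Unless P = NP, the extra visit is necessary and the factor is optimal up to a constant in each of $n$ and $\rho$. For car-dependent fees, we obtain factor $O(\varepsilon^{-1}\log n)$ with $\lceil(1+\varepsilon)b\rceil+4$ visits to a city of limit $b$, and show that a constant additive excess with a polylogarithmic factor is NP-hard for general limits.

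**Keywords and phrases** Approximation Algorithm, Travelling Car Renter Problem, Bounded-Degree Network Design, LP-rounding

## 1 Introduction

A traveller with access to several rental companies may save money by changing cars along the way, since a car that is cheap on one stretch can be expensive on another. The Travelling Car Renter Problem (CaRS) of Goldbarg et al. [7] models this choice. As in the Travelling Salesman Problem (TSP), its original formulation asks for a route that visits every city exactly once.

In the metric TSP this requirement is harmless, because repeated visits can be skipped. In CaRS it is not, because a visit at which the traveller changes cars cannot be skipped. Pedrosa, Quesquén and Schouery [13] proved that the requirement makes the problem inapproximable. They then dropped it, and gave an $O(\log n)$-approximation for a uniform return fee. Their routes may pass through one city many times, which is undesirable for a tourist and for a city with limited traffic capacity. This paper asks how much of the original requirement can be kept.

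Formally, an instance of the *Uniform CaRS* (UCaRS) has a set $V$ of $n\ge 3$ cities, a set $C$ of cars and a fee $g\ge0$. Each car $i$ has a metric $d_i$, that is, a nonnegative symmetric function on $V\times V$ that vanishes on the diagonal and satisfies the triangle inequality. All data are integers. A *route* is a closed walk through all cities, each step joining two distinct cities, which is cut into consecutive subwalks called *rentals*. A rental with car $i$ costs $g$ plus its $d_i$-length, and the cost of a route is the sum over its rentals. As in [13], a car may be rented more than once. A *visit* to $v$ is a step that enters $v$.

We add a *visit limit* $b_v\in\{1,2,\dots\}\cup\{\infty\}$ for each city, and write $\mathrm{OPT}$ for the minimum cost of a route that visits each $v$ at most $b_v$ times. The Hamiltonian version is $b\equiv1$, and the version approximated in [13] is $b\equiv\infty$. An algorithm has *factor* $\alpha$ if it runs in polynomial time and returns a route of cost at most $\alpha\cdot\mathrm{OPT}$. The number of visits made by this route is stated separately. The *price ratio* is the least $\rho\ge1$ such that $d_i\le\rho\, d_j$ for all cars $i,j$, or $\infty$ if there is none.

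### 1.1 Our contribution and summary of techniques

Our main result is a deterministic algorithm for UCaRS that has factor $3\ln\min\{n,\rho\}+7$ and visits each city $v$ at most $b_v+1$ times (Theorem 10). For $b\equiv 1$, every city is visited once or twice. The extra visit cannot be removed unless P = NP [13, Theorem 1].

The dependence on $\rho$ appears to be new even without visit limits, and it shows that the extra visit has an exponential effect. Unless P = NP, the best factor for price ratio $\rho\ge2$ is $\Theta(\rho)$ with one visit per city and $\Theta(\log\rho)$ with two, and further visits do not improve this order (Theorems 1 and 2).

We also study the two fee models proposed for future work in [13], and find that they behave differently.

| Return fee | Algorithm | Impossible unless P = NP |
|---|---|---|
| uniform | $b_v+1$ visits, factor $3\ln\min\{n,\rho\}+7$ | $b_v$ visits, any factor [13] |
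| depends on the car | $\lceil(1+\varepsilon)b_v\rceil+4$ visits, factor $O(\varepsilon^{-1}\log n)$ | $b_v+n^{1-\delta}$ visits for general $b$, polylogarithmic factor |
| depends on pickup and return cities | none given here | $(1-\varepsilon)\ln n$ visits for $b\equiv1$, any factor |

Here "any factor" means any function of $n$ computable in polynomial time.

The main algorithm first splits the cities into groups, each served by one car. It then has to connect the groups, and this is where visits accumulate. The natural plan is to fix a representative of each group, connect the representatives, and insert one loop per group. This plan spends an extra visit on the loop and another on the connection, since connecting within the limits is already NP-hard.

We avoid fixing representatives. We define a single non-metric edge cost, in which an edge between groups carries two fees and an edge inside a group carries none. The key step shows that, for every grouping, this cost admits a cheap *fractional* spanning tree of degree at most $b_v+1$. That is the same bound an optimal route gives when there are no fees. To construct it, we attach each group to a shortcut optimal route at a random end of a path through the group. The chosen end may have too large a degree, but its expected degree is within the bound. A second random choice gives a cheap parity correction. Known rounding tools then finish the route.

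### 1.2 Related works

The $O(\log n)$-approximation of [13] is randomized and rounds a covering linear program (LP). Pedrosa and Quesquén [12] extended this line of work to other problems with multiple distances. To our knowledge, no approximation algorithm for CaRS with positive fees bounds the number of visits by a constant.

Closed spanning walks with a bounded number of visits were studied by Jackson and Wormald [8]. For weighted graphs, Friggstad and Mousavi [6] gave a $3/2$-approximation for the bounded-degree TSP with two extra visits. Lee, Kwak and An [10] reduced this to one extra visit. Their result settles our question for $g=0$, by using the cheapest car on each edge. For $g>0$, the direct extension pays a fee on every step and can lose a factor of order $n$. Our connection phase is their tree-and-join scheme applied to new edge costs, and we use their observation about first-entry trees. The edge costs and their analysis (Lemma 6) are new.

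We use the degree-bounded rounding theorems of Singh and Lau [16] and Lau and Singh [9], and the results of [1, 3, 14] that replace paths by trees at no extra cost. The covering phase is analysed in the manner of Zelikovsky's relative greedy method [18].

### 1.3 Paper organization

Section 2 proves the lower bounds. Section 3 presents the algorithm for a uniform fee, assuming its central lemma, which Section 4 proves. Section 5 treats car-dependent fees, and Section 6 lists open questions.

## 2 Inapproximability

For $A\subseteq V$, let $\zeta_A(u,v)=0$ if $u=v$ or $u,v\in A$, and $\zeta_A(u,v)=1$ otherwise. Nonnegative combinations of these functions are metrics.

With one visit per city, running Christofides' algorithm for a single car gives factor $3\rho/2$. The usual gap argument for non-metric TSP (compare [2]) shows that this order is optimal.

► **Theorem 1.** *There is $\delta>0$ such that, for every integer $\rho\ge2$, unless P = NP, no algorithm for UCaRS with $b\equiv1$ and price ratio at most $\rho$ has factor $1+\delta(\rho-1)$ and visits each city once.*

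**Proof.** For some $\delta>0$, it is NP-hard to distinguish Hamiltonian graphs from graphs in which every cyclic order of the $n$ vertices has more than $\delta n$ non-adjacent consecutive pairs ([11], with the PCP theorem). Let $g=0$, and for each edge $e$ create a car with metric $\zeta_\emptyset+(\rho-1)\zeta_e$. In the first case $\mathrm{OPT}=n$. In the second, $\mathrm{OPT}>n+\delta n(\rho-1)$. ◀

The next theorem adapts the Set Cover reduction of [13] so that the good route is Hamiltonian. Unless P = NP, Set Cover on a ground set $Y$ has no $(1-\varepsilon)\ln|Y|$-approximation [5], and no $(\ln\Delta-O(\ln\ln\Delta))$-approximation for sets of size at most $\Delta$ [17].

► **Theorem 2.** *Unless P = NP, no algorithm for UCaRS has factor $(1-\varepsilon)\ln n$ for a constant $\varepsilon>0$, and none has factor $\ln\rho-O(\ln\ln\rho)$ on instances of price ratio at most a large integer $\rho$. This holds even if $b\equiv1$ and the algorithm may make any number of visits.*

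**Proof.** Consider sets $S_i\subseteq Y$ of size at most $\Delta$. Let $V=Y\cup H$, where $H$ consists of $|Y|$ new cities called hubs. Let $g=\rho$ and $d_i=\zeta_H+(\rho-1)\zeta_{S_i\cup H}$. The price ratio is at most $\rho$.

A minimum cover, of size $k\le|Y|$, gives a Hamiltonian route. Partition $Y$ among its sets, and let each rental go from one hub through its part to the next hub. The last rental also passes through the unused hubs. Hence $\mathrm{OPT}\le k(\rho+\Delta+1)$.

Conversely, given a route of cost $K$, take the sets of the rented cars, and one more set for each element entered by a step of length $\rho$. This is a cover of size at most $K/\rho$. So factor $\alpha$ yields an $\alpha(1+(\Delta+1)/\rho)$-approximation for Set Cover. Take $\Delta=|Y|$ and $\rho=|Y|^2$ for the first claim, and $\Delta=\lfloor\rho/\ln\rho\rfloor$ for the second. ◀

Now suppose that a rental of car $i$ has its own fee $g_i\ge0$. An instance of Label Cover has a bipartite graph $(U,E)$, a label set $\Sigma$ and a relation $\Pi_e\subseteq\Sigma^2$ for each edge. Its *value* is the largest fraction of the relations satisfied by one labelling of $U$. For every constant $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log m)^{-c}$, where $m\ge|E|,|\Sigma|$ is the size of the instance [5].

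► **Theorem 3.** *Let $c>0$ and $0<\delta<1$ be constants. Unless P = NP, no algorithm for car-dependent fees and general limits has factor $(\log n)^c$ and visits each $v$ at most $b_v+n^{1-\delta}$ times.*

**Proof.** Take a Label Cover instance with $m$ large. We may assume that $|E|\ge2$, no vertex is isolated and no relation is empty. Let $q=m^{\lceil4/\delta\rceil}$.

For each edge $e=xy$, create a hub $h_e$ with limit $q(|\Pi_e|-1)+3$. For each element of $\Pi_e$, create $q$ *pairs*. A pair $p$ consists of two cities $p_x,p_y$ of limit $1$, which carry the two labels of that element. Then $n\le3qm^3$, so $n^{1-\delta}\le3q/m$.

Let $\alpha=(\log n)^c$ and $M=\lfloor2\alpha|E|\rfloor+1$. Each car has a *zone* $A$ and metric $M\zeta_A$:

- one free car has the set $H$ of hubs as its zone;
- each pair $p$ of $e=xy$ has a free car with zone $\{h_e,p_x,p_y\}$;
- each $x\in U$ and $a\in\Sigma$ have a paid car, with fee $\deg(x)$, whose zone consists of $H$ and all cities $p_x$ carrying label $a$.

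Suppose a labelling satisfies all relations. Tour the hubs with the first car. For each $x$, make one loop from the hub of an incident edge, using the paid car of the label of $x$, through the cities $p_x$ of the pairs that agree with the labelling. Serve every other pair by a free loop from its hub. This respects the limits, so $\mathrm{OPT}\le\sum_x\deg(x)=2|E|$.

Conversely, take a route of cost at most $2\alpha|E|$ that exceeds each limit by at most $n^{1-\delta}$. All its steps have length zero, and it has at most $2\alpha|E|$ paid rentals. Let $A_x$ be the set of labels whose paid cars for $x$ are rented.

Suppose that $\Pi_e\cap(A_x\times A_y)=\emptyset$ for some $e=xy$. Then all $q|\Pi_e|$ free cars of the pairs of $e$ are used. Each of them drives a step that follows a step of a different car. That step starts at $h_e$ or at the end of a paid rental. Therefore
$$q|\Pi_e|\le q(|\Pi_e|-1)+3+3q/m+2\alpha|E|,$$
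which is false for large $m$.

So every relation $\Pi_{xy}$ meets $A_x\times A_y$. Since $\sum_x\deg(x)|A_x|\le2\alpha|E|$, at least half of the edges have $|A_x|+|A_y|\le4\alpha$. Labelling each $x$ uniformly from $A_x$ shows that the value is at least $1/(8\alpha^2)$. For large $m$ this exceeds $(\log m)^{-2c-1}$, so the algorithm would decide an NP-hard problem. ◀

If the fee depends on where the car is returned, even the Hamiltonian version needs unboundedly many visits.

► **Theorem 4.** *Suppose a rental from $u$ to $u'$ has fee $1+f(u,u')$, where $f$ is a metric given in the input, and $b\equiv1$. Let $\alpha(n)\ge 1$ be computable in polynomial time and $\varepsilon>0$ be constant. Unless P = NP, no algorithm has factor $\alpha(n)$ and visits each city at most $(1-\varepsilon)\ln n$ times.*

**Proof.** Given sets $S_i\subseteq Y$, guess the size $k\le|Y|$ of a minimum cover. Let $V=Y\cup H$ with $|H|=k$, and let $M=\lfloor\alpha(n)k\rfloor+1$, $d_i=M\zeta_{S_i\cup H}$ and $f=M\zeta_H$. The route from the proof of Theorem 2 gives $\mathrm{OPT}\le k$.

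In a route of cost below $M$, the sets of the rented cars cover $Y$. Also, every rental joins two hubs or ends where it starts. So the pickup cities are all hubs or are all equal. The returned route thus has at most $(1-\varepsilon)k\ln n$ rentals. As $n\le2|Y|$, this contradicts [5]. ◀

## 3 A tree-and-join algorithm

In this section and the next, the fee is uniform. We write $d_{\min}=\min_i d_i$ and $d_{\max}=\max_i d_i$. A function applied to a set or a graph denotes the sum over its elements or edges, and $\delta(S)$ is the set of edges with exactly one end in $S$.

### 3.1 An auxiliary cost function

A *grouping* is a partition of $V$ into nonempty groups $V_1,\dots,V_N$, together with a car $i_j$ and a tree $T_j$ with $V_j\subseteq V(T_j)$ for each group. The trees may overlap. The cost of the grouping is
$$\Gamma=\sum_{j=1}^N\bigl(g+d_{i_j}(T_j)\bigr).$$
A grouping defines edge costs on the complete graph on $V$:
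$$c(uv)=\begin{cases}\min\{d_{i_j}(u,v),\ d_{\min}(u,v)+2g\}&\text{if }u,v\in V_j\text{ for some } j,\\ d_{\min}(u,v)+2g&\text{otherwise.}\end{cases}$$
An edge is *inner* if it lies in a group $V_j$ and $c=d_{i_j}$ on it. All other edges are *outer*.

Let (T) be the LP that minimizes $\sum_e c(e)x_e$ over the convex hull of spanning trees, subject to $x(\delta(v))\le b_v+1$ for all $v$. The following theorem holds for arbitrary edge costs. It matters here that it compares with the LP value and not only with the best integral tree.

► **Theorem 5** ([16]). *If (T) is feasible, one can find in polynomial time a spanning tree $F$ such that $c(F)$ is at most the optimal value of (T) and $\deg_F(v)\le b_v+2$ for all $v$.*

For $W\subseteq V$ of even size, a *$W$-join* is an edge set whose odd-degree vertices are exactly $W$. A minimum-cost $W$-join with given upper bounds on the degrees can be found in polynomial time [15, Chapter 36]; see also [10, Lemma 14]. The analysis rests on the next lemma, which is proved in Section 4.

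► **Lemma 6.** *For every grouping of cost $\Gamma$:*

*(a) (T) has a feasible solution of cost at most $2\,\mathrm{OPT}+2\Gamma-2g$;*

*(b) every $W\subseteq V$ of even size has a $W$-join $J$ with $c(J)\le2\,\mathrm{OPT}+\Gamma$ and $\deg_J(v)\le b_v+1$ for all $v$.*

### 3.2 Constructing the route

**Covering phase**

We build a cheap grouping greedily, using the following oracle.

► **Theorem 7** ([3, 14]). *Given a metric $d$, a city $u$ and prizes $\pi\ge0$ on the cities, one can find in polynomial time a tree $T$ containing $u$ such that $d(T)-\pi(V(T))\le d(P)-\pi(V(P))$ for every path $P$ starting at $u$.*

Root a minimum spanning tree for $d_{\max}$ at a city $o$, and let $p(v)$ be the parent of $v$. Define weights
$$w_o=g,\qquad w_v=\min\{g,\ d_{\max}(v,p(v))\}\quad(v\ne o).$$
A city missed by the greedy steps can be served at cost $w_v$, either as a new group or by the car that serves its parent. Figure 1 gives the procedure for an integer guess $B\ge0$.

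> 1. Let $R\leftarrow V$.
> 2. While $w(R)>B$:
>    - Let $\pi_v=Bw_v/w(R)$ for $v\in R$, and $\pi_v=0$ otherwise.
>    - Apply Theorem 7 to every car $i$ and every root. Choose a returned tree $T$ with $g+d_i(T)\le\pi(V(T))$. If there is none, *fail*.
>    - Create the group $R\cap V(T)$ with car $i$ and tree $T$, and remove it from $R$.
> 3. For each $v\in R$, taking parents before children:
>    - If $w_v=g$, create the group $\{v\}$ with any car and a one-vertex tree.
>    - Otherwise, add $v$ to the group of $p(v)$, and add the edge $vp(v)$ to its tree.

**Figure 1** The covering phase with guess $B$.

► **Lemma 8.** *Let $\tau=\min\{n,\rho\}$. A grouping of cost $\Gamma\le(1+\ln\tau)\,\mathrm{OPT}$ can be found in polynomial time.*

**Proof.** If $g=0$, step 2 is skipped and the grouping costs zero. Assume $g>0$. Then every chosen tree has positive prize and so meets $R$. Thus step 2 has at most $n$ iterations.

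We claim that the procedure does not fail if $B\ge\mathrm{OPT}$. In any iteration, the rentals of an optimal route together cover $V$ and cost $\mathrm{OPT}\le B=\pi(V)$. So some rental costs at most the prize of its cities. Shortcut it to a path $P$ on the same cities, and let $i$ be its car. Then $d_i(P)-\pi(V(P))\le-g$, so Theorem 7 returns a suitable tree.

The procedure also succeeds for $B=w(V)$. By binary search, find a successful $B$ such that $B=0$ or $B-1$ fails. By the claim and integrality, $B\le\mathrm{OPT}$.

An iteration that lowers $w(R)$ from $t_1>B$ to $t_2$ costs at most
$$\frac{B}{t_1}(t_1-t_2)\le\int_{t_2}^{t_1}\min\{1,B/t\}\,dt.$$
Step 3 costs at most the remaining weight $w(R)$, because $d_i\le d_{\max}$ for every car. As $w(R)\le B$, this weight equals the same integral over $[0,w(R)]$.

Finally, $w(V)\le ng\le n\,\mathrm{OPT}$. Also, the $d_{\max}$-length of an optimal route is at most $\rho(\mathrm{OPT}-g)$ and bounds the minimum spanning tree. Hence $w(V)\le g+\rho(\mathrm{OPT}-g)\le\rho\,\mathrm{OPT}$. Therefore
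$$\Gamma\le\int_0^{\tau\mathrm{OPT}}\min\{1,\mathrm{OPT}/t\}\,dt=(1+\ln\tau)\,\mathrm{OPT}.\qquad◀$$

**Connection and routing phase**

Figure 2 turns a grouping into a route.

> 1. Compute the costs $c$, and a spanning tree $F$ by Theorem 5.
> 2. Let $W$ be the set of odd-degree vertices of $F$. Find a minimum-cost $W$-join $J$ with $\deg_J(v)\le b_v+1$ for all $v$.
> 3. Traverse an Euler tour of the multigraph $F+J$. Drive each outer edge as a separate rental with its cheapest car. Drive each maximal run of inner edges as one rental with the car of its group.

**Figure 2** The connection and routing phase.

► **Lemma 9.** *Given a grouping of cost $\Gamma$, Figure 2 returns in polynomial time a route of cost at most $4\,\mathrm{OPT}+3\Gamma$ that visits each $v$ at most $b_v+1$ times.*

**Proof.** By Lemma 6, $F$ and $J$ exist. The multigraph $F+J$ is connected and spanning, and its degrees are even. The degree of $v$ is at most $(b_v+2)+(b_v+1)$, hence at most $2b_v+2$ by parity. This bounds the visits.

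Consecutive inner edges share a city and the groups are disjoint, so each run lies in one group. If the tour has $t\ge1$ outer edges, it has at most $t$ runs in cyclic order. The resulting fees, at most $2tg$, are included in $c(F)+c(J)$. If $t=0$, there is a single rental. In both cases the route costs at most $c(F)+c(J)+g$, and Lemma 6 gives the bound. ◀

Lemmas 8 and 9 give the main result.

► **Theorem 10.** *For UCaRS with any visit limits, there is a deterministic algorithm that has factor $3\ln\min\{n,\rho\}+7$ and visits each city $v$ at most $b_v+1$ times.*

Any route yields a grouping of no larger cost: take a spanning tree of each rental, assign each city to one rental containing it, and discard empty groups. Since limits cannot decrease the optimum, Lemma 9 also gives a general reduction.

► **Corollary 11.** *On any class of instances where UCaRS without limits has an $\alpha$-approximation, UCaRS with limits has an algorithm with factor $3\alpha+4$ and at most $b_v+1$ visits.*

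## 4 Bounding the tree and the join

This section proves Lemma 6. Everything constructed here is used only in the analysis.

### 4.1 Shortcutting an optimal route

Fix an optimal route within the limits. Let $s\ge1$ be its number of rentals and $L$ their total length, so that $\mathrm{OPT}=L+sg$. Let $Z$ be the set of cities at which a rental begins.

► **Lemma 12.** *For every $X\subseteq V\setminus Z$, there is a tree $K_X$ with vertex set $Z\cup X$ such that:*

*(i) $d_{\min}(K_X)\le L$, and $K_X$ has at most $s+|X|-1$ edges;*

*(ii) the degree of $v$ is at most $b_v+1$ if $v\in Z$, and at most $2$ if $v\in X$;*

*(iii) the degrees of the cities of $Z$ sum to at most $2s$.*

**Proof.** Mark the $s$ visits at which a rental begins, and one visit to each city of $X$. Skip all unmarked visits. Only one car is driven between consecutive marked visits. By the triangle inequality for that car, the resulting closed walk has $d_{\min}$-length at most $L$.

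Traverse this walk from any of its cities, and for every other city keep the step that first enters it, as in [10]. The kept steps form a tree on $Z\cup X$. Since $|Z|\le s$, this gives (i). A city meets at most one kept entering step, and at most one leaving step per marked visit, which gives (ii). Each marked visit meets at most two steps, which gives (iii). ◀

### 4.2 Proof of Lemma 6

For each $j$ with $V_j\setminus Z\ne\emptyset$, doubling $T_j$ and shortcutting gives a path $Q_j$ with vertex set exactly $V_j\setminus Z$ and
$$c(Q_j)\le d_{i_j}(Q_j)\le2\,d_{i_j}(T_j).$$
There are at most $N$ such paths. They are disjoint and cover $V\setminus Z$. Call a path *trivial* if it has one vertex.

**Proof of (a).** Choose a uniformly random end of each $Q_j$, and let $X$ be the set of chosen ends. Let $F$ be the union of $K_X$ and all the paths. Each path meets $K_X$ in exactly one city, so $F$ is a spanning tree. Since $c\le d_{\min}+2g$ on every edge, Lemma 12(i) gives
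$$c(F)\le L+2g(s+N-1)+2\sum_jd_{i_j}(T_j)\le2\,\mathrm{OPT}+2\Gamma-2g.$$

We now bound the degrees in $F$ using Lemma 12(ii).

- A city $v\in Z$ lies on no path, so its degree is at most $b_v+1$.
- An internal vertex of a path has degree $2$.
- The vertex of a trivial path has degree at most $2$.
- An end of a nontrivial path has degree $1$ if it is not chosen, and at most $3$ if it is. Its expected degree is at most $2$.

Since $b_v\ge1$, the expected incidence vector of $F$ is feasible for (T) and has the claimed cost. ◀

**Proof of (b).** Let $Q_j$ be nontrivial. Consider the subsets of its edges in which an internal vertex has odd degree if and only if it belongs to $W$. Such a subset is determined by whether it contains the first edge. So there are exactly two, and they are complementary. Choose one uniformly at random for each nontrivial path, and let $A$ be the union of the choices. Then
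$$\mathbb E[c(A)]\le\tfrac12\sum_jc(Q_j)\le\sum_jd_{i_j}(T_j).$$

Let $W'$ be the symmetric difference of $W$ and the set of odd-degree vertices of $A$. It has even size, and $X=W'\setminus Z$ contains only ends of paths. Each end of a nontrivial path lies in $X$ with probability $1/2$, and a trivial path contributes at most one city. Hence $\mathbb E|X|\le N$.

The tree $K_X$ contains $W'$, so it contains a $W'$-join $J'$. In $J'$, a city of $X$ has odd degree at most $2$, that is, degree $1$. With Lemma 12(iii), this gives $2|J'|\le|X|+2s$. Therefore
$$c(J')\le L+2g|J'|\le L+2gs+g|X|.$$

The symmetric difference $J$ of $A$ and $J'$ is a $W$-join. A city $v\in Z$ has degree at most $b_v+1$ in $J$. An internal vertex of a path meets only edges of $A$, and an end meets at most one edge of $A$ and one of $J'$. So these cities have degree at most $2\le b_v+1$. Thus every outcome satisfies the degree bounds, and
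$$\mathbb E[c(J)]\le L+2gs+gN+\sum_jd_{i_j}(T_j)\le2\,\mathrm{OPT}+\Gamma.$$
Some outcome costs at most this expectation. ◀

## 5 Car-dependent fees

Suppose now that car $i$ has fee $g_i\ge 0$. Section 4 paid for a cut in an optimal rental with the fee of a group. This fails when the group uses a much cheaper car, and Theorem 3 shows that the obstacle is real. We use an LP to assign each city to a car whose fee pays for most of the fractional rentals through that city.

### 5.1 A linear relaxation

A *type* $a=(i,u_a,u'_a)$ specifies a car, a pickup city and a return city. Write $g_a=g_i$ and $d_a=d_i$. Let $\eta_a(S)\in\{0,1,2\}$ count how many of $u_a,u'_a$ lie in $S$, with multiplicity.

The nonnegative variables are the number $z_a$ of rentals of type $a$, the number $f^a_e$ of times they traverse the arc $e$, and the extent $y_{av}$ to which they serve $v$. For a root city $o$, consider the LP
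$$\text{minimize}\quad\sum_a\Bigl(\bigl(g_a+d_a(u_a,u'_a)\bigr)z_a+\sum_ed_a(e)f^a_e\Bigr)$$
subject to
$$\begin{aligned}
&\textstyle\sum_ay_{av}=1,\quad y_{av}\le z_a&&\forall a,v,&&(1)\\
&f^a(\delta^{\rm in}(v))\ge f^a(\delta^{\rm out}(v))&&\forall a,\ v\ne u_a,&&(2)\\
&f^a(\delta^{\rm in}(S))\ge y_{av}&&\forall a,\ v\in S\subseteq V\setminus\{u_a\},&&(3)\\
&\textstyle\sum_a\eta_a(\{v\})z_a+2\sum_{a:\eta_a(\{v\})=0}y_{av}\le2b_v&&\forall v,&&(4)\\
&\textstyle\sum_{a:\eta_a(S)=1}z_a+2\sum_{a:\eta_a(S)=0}y_{av}\ge2&&\forall v\in S\subseteq V\setminus\{o\}.&&(5)
\end{aligned}$$
Let $\Lambda$ be the least optimal value over all roots, and fix a root $o$ and a solution attaining it.

► **Lemma 13.** *This solution can be computed in polynomial time, and $\Lambda\le2\,\mathrm{OPT}$.*

**Proof.** Constraints (3) are separated by minimum cuts. The left side of (5) equals
$$\sum_{a:\eta_a(S)=1}(z_a-y_{av})+\sum_a(2-\eta_a(S))y_{av}.$$
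Given (1), this is a nonnegatively weighted cut function plus a modular function of $S$. So (5) can also be separated in polynomial time.

Take an optimal route, and use one of its pickup cities as the root. Define $z$ and $f$ by counting, and set $y_{av}=1$ for the type of one rental containing $v$. Constraints (1)–(3) are immediate. In (4), the first sum is twice the number of rentals beginning at $v$. The second sum is nonzero only if $v$ has a further visit, inside a rental.

For (5), if the rental chosen for $v$ has no end in $S$, the second term equals $2$. Otherwise, the cyclic sequence of pickup cities meets both $S$ and its complement, so at least two rentals have exactly one end in $S$. Finally, $d_a(u_a,u'_a)$ is at most the length of any rental of type $a$, so the objective is at most $2\,\mathrm{OPT}$. ◀

### 5.2 Rounding the relaxation

We need two known results.

► **Theorem 14** ([1, 14]). *Let $f\ge0$ be rational arc weights with $f(\delta^{\rm in}(v))\ge f(\delta^{\rm out}(v))$ for all $v\ne u$, and let $\kappa>0$ be rational. One can find in polynomial time out-arborescences rooted at $u$, with positive weights summing to $\kappa$, as follows. Those containing an arc $e$ weigh at most $f_e$. Those containing $v\ne u$ weigh at least the minimum of $\kappa$ and the maximum $u$–$v$ flow under capacities $f$.*

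► **Theorem 15** ([9]). *Given nonnegative edge costs, terminals and integers $B_v$, suppose some $x\ge0$ satisfies $x(\delta(v))\le B_v$ for all $v$, and $x(\delta(S))\ge1$ for all $S$ separating the terminals. Then one can find in polynomial time a tree containing the terminals, with degrees at most $B_v+3$ and at most twice the cost of $x$.*

Fix $0<\varepsilon\le1$, and let $\sigma=\varepsilon/(1+\varepsilon)\le1/2$.

**Covering phase**

For each type with $z_a>0$, apply Theorem 14 to $f^a$ with root $u_a$ and $\kappa=z_a$, and forget the directions. We obtain pairs $(a,T)$ with weights $\gamma_{aT}$ such that
$$\sum_T\gamma_{aT}=z_a,\qquad\sum_T\gamma_{aT}\,d_a(T)\le\sum_ed_a(e)f^a_e,\qquad\mu_{av}:=\sum_{T\ni v}\gamma_{aT}\ge y_{av}.$$

For each city $v$, let $\theta_v$ be the largest fee such that $\sum_{a:g_a\ge\theta_v}y_{av}\ge\sigma$. Then
$$\sum_{a:g_a>\theta_v}y_{av}<\sigma.\tag{6}$$
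Say that $(a,T)$ costs $g_a+d_a(T)$ and *covers* the cities $v\in V(T)$ with $\theta_v\le g_a$. Then $\gamma/\sigma$ is a fractional cover of cost at most $\Lambda/\sigma$. The greedy algorithm [4] finds an integral cover of cost
$$\Gamma\le(1+\ln n)\Lambda/\sigma.$$
Assign each city to one chosen pair that covers it. This gives nonempty groups $V_1,\dots,V_N$. Choose any representative $t_j\in V_j$ for each group, and note that $\sum_j\theta_{t_j}\le\Gamma$.

**Connection phase**

Let the terminals be $o,t_1,\dots,t_N$, and give each edge the cost $\hat c(e)=\min_i(g_i+d_i(e))$.

► **Lemma 16.** *There is $x\ge0$ of $\hat c$-cost at most $2\Lambda+\Gamma$ such that $x(\delta(v))\le2b_v$ for all $v$, and $x(\delta(S))\ge2-2\sigma$ for all $S$ separating the terminals.*

**Proof.** For each pair $(a,T)$, form a random set $X$. It includes each representative $t\in V(T)\setminus\{u_a,u'_a\}$ with $g_a\le\theta_t$, independently, with probability $y_{at}/\mu_{at}$. Doubling $T$ and shortcutting gives a walk from $u_a$ to $u'_a$ whose internal vertices are the cities of $X$, each appearing once. It has at most $|X|+1$ steps and $d_a$-length at most $2d_a(T)+d_a(u_a,u'_a)$. Let $x$ be the sum of the expected edge multiplicities of these walks, weighted by $\gamma_{aT}$.

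The lengths and one fee per walk contribute at most $2\Lambda$ to the cost. Charge each remaining fee to a city of $X$. A representative $t$ is charged at most $\sum_{a:g_a\le\theta_t}y_{at}\,g_a\le\theta_t$, so these fees total at most $\Gamma$. The degree bound follows from (4).

Let $S$ separate the terminals. By symmetry, assume that $o\notin S$ and that $S$ contains a representative $t$. A walk with $\eta_a(S)=1$ crosses the cut at least once. A walk through $t$ with $\eta_a(S)=0$ crosses it at least twice. By (5) and (6),
$$x(\delta(S))\ge\sum_{a:\eta_a(S)=1}z_a+2\sum_{a:\eta_a(S)=0,\ g_a\le\theta_t}y_{at}\ge2-2\sigma.\qquad◀$$

► **Theorem 17.** *For car-dependent fees, any visit limits and $0<\varepsilon\le1$, there is a deterministic algorithm that has factor $O(\varepsilon^{-1}\log n)$ and visits each city $v$ at most $\lceil(1+\varepsilon)b_v\rceil+4$ times.*

**Proof.** Since $1/(1-\sigma)=1+\varepsilon$, the vector $x/(2-2\sigma)$ satisfies the hypothesis of Theorem 15 with $B_v=\lceil(1+\varepsilon)b_v\rceil$. We obtain a tree of $\hat c$-cost at most $4\Lambda+2\Gamma$. Traverse its doubled edges, driving each step as a separate rental with the car that attains $\hat c$. This visits $v$ at most $B_v+3$ times.

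For each group with at least two cities, insert at $t_j$ one rental that visits exactly $V_j$ and returns to $t_j$. It is obtained by doubling and shortcutting the tree of the group. These rentals add at most one visit to each city and cost at most $2\Gamma$ in total. The route costs at most $8\Lambda+6\Gamma$, which is $O(\varepsilon^{-1}\log n)\,\mathrm{OPT}$ by Lemma 13. ◀

## 6 Concluding remarks

For a uniform fee, the number of visits needed is now determined exactly, while the coefficient of $\ln n$ in the factor lies between $1$ and $3$. For car-dependent fees and $b\equiv1$, Theorem 17 uses six visits per city. We do not know whether two suffice, since the instances of Theorem 3 have large limits. For fees that depend on the return city, we have only the lower bound of Theorem 4. A matching algorithm would complete the comparison of the three models.
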